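# LOWER BOUNDS FOR NON-MONOTONE PARALLEL PROJECTION METHODS WITH RECURRENT EXTRAPOLATED STEPS

Claude

*Autonomous unpublished manuscript*

We ask how much Crombez's non-monotone parallel projection method can gain from a better choice of its big steps. On problems with error-bound constant $\kappa$, Pierra's monotone method reaches relative accuracy $\delta$ in $O(\kappa^2\log(1/\delta))$ iterations. We construct two closed convex cones, in a dimension proportional to the number of iterations, and a starting point for which this order cannot be improved. The bound holds for the equally weighted parallel iteration with any nonnegative relaxation coefficients that reach a fixed fraction of Pierra's coefficient at least once in every $N$ steps, $N$ being fixed. The coefficients may be unbounded and may be chosen with full knowledge of the sets. A corresponding bound follows for gradient descent with recurrent Polyak-type steps.

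Keywords: convex feasibility problems, parallel projections, extrapolation, non-monotone iteration, lower bounds, Polyak step size

AMS Subject Classification: 65B99, 47H09, 90C25, 90C60

## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be closed convex subsets of a Euclidean space $H$, with projections $P_j$ and nonempty intersection $C^*$. The parallel projection method with equal weights looks for a point of $C^*$ by the iteration

$$\mathbf x_{k+1}=\mathbf x_k+\omega_k(\bar P\mathbf x_k-\mathbf x_k),\qquad \bar P=\frac1n\sum_{j=1}^nP_j,\qquad \omega_k\ge0. \tag{1}$$

Pierra's extrapolated method [13] takes $\omega_k=\lambda(\mathbf x_k)$, where for $\mathbf x\notin C^*$

$$\lambda(\mathbf x)=\frac{r(\mathbf x)^2}{|\mathbf x-\bar P\mathbf x|^2}\ge1,\qquad r(\mathbf x)^2=\frac1n\sum_{j=1}^n|\mathbf x-P_j\mathbf x|^2 .$$

Write $D(\mathbf x)$ for the distance from $\mathbf x$ to $C^*$, and call the problem *$\kappa$-regular* when $D\le\kappa r$ on $H$. For $\mathbf c\in C^*$ we have $\langle\mathbf x-\bar P\mathbf x,\mathbf x-\mathbf c\rangle\ge r(\mathbf x)^2$. On a $\kappa$-regular problem, a step with $1\le\omega_k\le\lambda(\mathbf x_k)$ therefore satisfies the standard estimate (compare [2])

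$$D(\mathbf x_{k+1})^2\le D(\mathbf x_k)^2-r(\mathbf x_k)^2\le(1-\kappa^{-2})D(\mathbf x_k)^2. \tag{2}$$

Crombez [4] attributes slow convergence to narrow corridors between the sets, along which a Fejér monotone sequence advances by small steps. His algorithm tries to escape by using, every $N$ iterations, a coefficient larger than $2\lambda(\mathbf x_k)$. The aim is an acceptable speed from every starting point. He proves convergence and reports large gains on planar examples. The size and timing of his big steps come from one particular estimate, so one may hope that a better rule improves on the order of (2).

We show that, when the dimension is unrestricted, no such rule does. Fix $0<\theta\le1$. Some steps of (1) are designated as *long*, and all we ask of a long step is that

$$\omega_k\ge\theta\lambda(\mathbf x_k).$$

We consider two conditions on the remaining steps.

**(R1)** In every run of consecutive steps that are not long, the coefficients $\omega_k$ have sum at most $\Lambda$.

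**(R2)** Among any $N$ consecutive steps, at least one is long.

For either condition, every large $\kappa$ and every horizon $K$, we construct one $\kappa$-regular pair of cones and a starting point such that *all* sequences obeying the condition satisfy

$$D(\mathbf x_k)^2\ge\tfrac14(1-c/\kappa^2)^kD(\mathbf x_0)^2\qquad(k\le K).$$

Here $c=2400(1+\Lambda)/\theta^3$ under (R1), and $c$ is a fixed power of $100N/\theta$ under (R2). The dimension is proportional to $K$. Crombez's algorithm obeys (R1) with $\theta=1$ and $\Lambda=0$, and so does every modification of the size or timing of its overshoots.

Iteration (1) is gradient descent on $r^2/2$, and $\lambda$ is twice Polyak's step size [14]. The closest earlier lower bounds that we know are those of He, Gao, Jiang, Udell and Zhang [7]. They treat a *constant* ratio $\omega_k/\lambda(\mathbf x_k)\in(0,2)$ on a planar quadratic, with a starting point tuned to that ratio, and they show that for Polyak's own step the slow orbit is unstable. Our ratios are variable and unbounded. Under (R1) we also obtain, for gradient descent, an open set of slow starting points.

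Some restriction on the coefficients is necessary. The silver step sizes of Altschuler and Parrilo [1], suitably restarted, need only $O(\kappa^{1.58}\log(1/\delta))$ iterations. A series of lower bounds begun by Ma and Chen [11] and completed by Jeong and Hong [8] shows that the silver rate is optimal among predetermined schedules for smooth convex minimization. In those results the hard function depends on the schedule, and adaptive rules can do better [15]. They do not apply to coefficients computed from the iterates, as Crombez's are.

We borrow three ideas. Maxima that release one new coordinate at a time go back to Nemirovsky and Yudin [12]. Smoothing them by infimal convolution is used in [6]. Chains in which a long step activates the next coordinate appear in [9, 10, 11]. What is added here is a chain that works for all step lengths at once and keeps Pierra's coefficient large along every admissible trajectory.

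The sets are built in Section 2 and the lower bounds are proved in Section 3. Section 4 applies them to known methods and discusses their sharpness and their limits.

## 2. CONSTRUCTION OF THE SETS

**2.1.** We first need a function of two variables. For $0<\tau\le\frac14$, let $Q=\{(\xi,\zeta):0\le\tau\zeta\le\xi\}$ and

$$\nu(s,z)=|P_Q(s,z)|=\max\{\xi s+\zeta z:(\xi,\zeta)\in Q,\ \xi^2+\zeta^2\le1\}.$$

This function is nonnegative, sublinear and nondecreasing in each variable, and $\nu^2/2$ has gradient $P_Q$. For $s\ge0$, put $\psi=(\tau z-s)_+/(1+\tau^2)$. Then $(\xi,\zeta)=P_Q(s,z)$ equals $(s+\psi,\ z_+-\tau\psi)$, so that

$$0\le\xi\le s+\tau z_+,\qquad \frac{z_+}{1+\tau^2}\le\zeta\le z_+. \tag{3}$$

We shall mostly use, for $s\ge0$,

$$\Phi(s,z)=\nu(s,z)^2-s^2=z_+^2-\frac{(\tau z-s)_+^2}{1+\tau^2},\qquad \partial_s\Phi=2\psi\ge0,\quad\partial_z\Phi=2\zeta\ge0. \tag{4}$$

**2.2.** Fix integers $b,K\ge1$ and numbers $A>0$, $B\ge0$, $0<\mu<1$ and $0<\eta\le\frac12$. Let $I=\{0,\dots,(2K+1)b-1\}$. The space $E$ consists of the triples $\mathbf x=(u,v,w)$, where $v$ and $w$ are indexed by $I$, and $u$ by $\{-b,\dots,-1\}\cup I$.

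The indices $lb,\dots,(l+1)b-1$ form *block $l$*. We write $u^l,v^l\in\mathbb R^b$ for the corresponding parts of $u$ and $v$, with $v^{-1}=0$. Symbols such as $u^{<l}$ denote unions of blocks. Inequalities and positive parts are taken coordinatewise.

For $i\in I$ in block $l$, define

$$z_i=Av_i-u_i+B\|(v^{l-1})_+\|_1,\qquad q_i=w_i^2+\mu\sum_{j<i}w_j^2,\qquad W_i^2=\max_{j\le i}q_j,$$

and let $W^2=\max_{j\in I}q_j$. Define nonnegative functions $g_i$, $g_*$ and $g$ by

$$g_i^2=|u^{<l-1}|^2+\nu(|u^{l-1}|,z_i)^2+W_i^2=|u^{<l}|^2+\Phi(|u^{l-1}|,z_i)+W_i^2,$$

$$g_*^2=|u|^2+\mu|v_+|^2+\mu|w|^2,\qquad g=\max\Big(g_*,\ \max_{i\in I}g_i\Big).$$

Each $g_i$, and also $g_*$, is the Euclidean norm of a vector of nonnegative sublinear functions. Hence $g$ is sublinear. In $H=E\times\mathbb R$ we take the closed convex cones

$$C_1=\{(\mathbf x,h):\sqrt\eta\,g(\mathbf x)\le h\},\qquad C_2=\{(\mathbf x,h):\sqrt\eta\,g(\mathbf x)\le-h\}.$$

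They are mirror images in the hyperplane $E\times\{0\}$, which we identify with $E$. The corridor is the region between them.

The three variables have different tasks. The variable $w$ holds most of the distance to $C^*$ and keeps $\lambda$ large. The coordinate $v_i$ is a switch, which a long step on $g_i$ turns off for good. The variable $u$ records that step and thereby selects the next piece of $g$. A very long step may amplify or erase older records, but it always writes a new one.

Put $\beta_i=A(1-\mu)^{i/2}$, $\rho=(1-\mu)^{b/2}$ and $\Sigma=\sum_{i\in I}\beta_i^2$. Since the $\beta_i$ decrease geometrically,

$$\sum_{j\ge lb}\beta_j^2\ge\tfrac12(1-\mu)^{lb}\,\Sigma\qquad(0\le l\le K). \tag{5}$$

**Lemma 1.** On $E$ we have $D^2=|u|^2+|v_+|^2+|w|^2$. The pair $C_1,C_2$ is $\kappa$-regular with $\kappa^2=3/(\eta\mu)$.

*Proof.* The zero set of $g$ is $Z=\{u=0,\ v\le0,\ w=0\}$, and $C^*=Z\times\{0\}$. This gives the formula for $D$, and also $g\ge g_*\ge\sqrt\mu\,\mathrm{dist}(\cdot,Z)$.

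Let $\varphi=\sqrt{\eta\mu}$. The nonexpansive map $(\mathbf x,h)\mapsto(y,h)$, with $y=\mathrm{dist}(\mathbf x,Z)$, sends $C_1$ and $C_2$ into the half-planes $\varphi y\le\pm h$. So the distance from $(\mathbf x,h)$ to one of the cones is at least $(\varphi y+|h|)/\sqrt{1+\varphi^2}$. As $\varphi^2\le\frac12$, we get $r^2\ge\varphi^2(y^2+h^2)/3$. □

**Lemma 2.**

(i) We always have $\mu|w|^2\le W^2$.

(ii) If $|w_j|\le\beta_j$ for $j\ge i$, and $w_i\ge(1-s)\beta_i$ with $0\le s\le1$, then $W^2\le W_i^2+2s\beta_i^2$.

(iii) If $v^{l-1}\le0$ and $v^l\le0$, then $g_j^2\le|u^{\le l}|^2+W^2$ for $j$ in block $l$.

*Proof.* For (i), use the last $q_j$. For (ii), the identity $\mu\beta_m^2=\beta_m^2-\beta_{m+1}^2$ gives, for $j\ge i$,

$$q_j\le\beta_i^2+\mu\sum_{m<i}w_m^2\le q_i+2s\beta_i^2 .$$

In (iii) we have $(z_j)_+\le|u_j|$, and $\Phi(s,z)\le z_+^2$. □

**2.3.** We now describe one step of (1). Given $\mathbf x\in E$ and a nonempty set $S\subset I$, let $G=\frac12\max_{i\in S}g_i^2$ and

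$$\mathbf p=\operatorname*{argmin}_{\mathbf y\in E}\Big(\tfrac12|\mathbf x-\mathbf y|^2+\eta G(\mathbf y)\Big),\qquad \mathbf d=\frac{\mathbf x-\mathbf p}{\eta}\in\partial G(\mathbf p).$$

By subdifferential calculus, $\mathbf d=\sum_{i\in S}\pi_i\mathbf d_i$, where $(\pi_i)$ is a probability vector supported on the indices with $g_i(\mathbf p)^2=2G(\mathbf p)$. For $i$ in block $l$, put $(\xi_i,\zeta_i)=P_Q(|u^{l-1}(\mathbf p)|,z_i(\mathbf p))$. The vector $\mathbf d_i$ has the following components, and all its other components vanish.

| coordinates | component of $\mathbf d_i$ |
|---|---|
| $u^{<l-1}$ | $u^{<l-1}(\mathbf p)$ |
| $u^{l-1}$ | $\xi_i\mathbf e_i$, with $\mathbf e_i$ a subgradient of the Euclidean norm at $u^{l-1}(\mathbf p)$ |
| $u_i$ | $-\zeta_i$ |
| $v_i$ | $A\zeta_i$ |
| $v_j$, for $j\in I$ in block $l-1$ | a number in $[0,B\zeta_i]$, equal to $B\zeta_i$ if $v_j(\mathbf p)>0$ |
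| $w$ | a convex combination of the vectors $\frac12\nabla q_j(\mathbf p)$, $j\le i$ |

In particular the $v$-part of $\mathbf d$ is nonnegative, and $\mathbf d$ vanishes at all indices larger than $\max S$.

**Lemma 3.**

(i) $|\mathbf d_i|^2\le g_i(\mathbf p)^2+(A^2+bB^2)\zeta_i^2$.

(ii) If $i=\max S$ and $w_i(\mathbf x)\ge0$, then the $w_i$-component of $\mathbf d$ lies in $[0,w_i(\mathbf x)]$.

(iii) Suppose that $g(\mathbf p)^2=2G(\mathbf p)>0$. Then the step (1) from $\mathbf x$ with coefficient $\omega$ leads to $\mathbf x-t\mathbf d\in E$, where $t=\eta\omega$. If the step is long, then $t\ge\theta g(\mathbf p)^2/|\mathbf d|^2$.

*Proof.* Part (i) follows from the table, since $\xi_i^2+\zeta_i^2=\nu^2$ and $|\frac12\nabla q_j|^2\le q_j$.

In (ii) the component equals $cw_i(\mathbf p)$ for some $c\in[0,1]$, and $w_i(\mathbf x)=(1+\eta c)w_i(\mathbf p)$.

In (iii) we have $g^2\ge2G$ with equality at $\mathbf p$, so $\mathbf p$ also minimizes $|\mathbf x-\mathbf y|^2+\eta g(\mathbf y)^2$. The projections of $(\mathbf x,0)$ onto $C_1$ and $C_2$ are therefore $(\mathbf p,\pm\sqrt\eta\,g(\mathbf p))$. Hence $\bar P\mathbf x=\mathbf p$ and $r(\mathbf x)^2=\eta^2|\mathbf d|^2+\eta g(\mathbf p)^2$. Here $\mathbf d\ne0$, because $\mathbf p$ does not minimize $G$. Thus $\eta\lambda(\mathbf x)\ge g(\mathbf p)^2/|\mathbf d|^2$. □

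## 3. SLOW CONVERGENCE OF THE ITERATION SEQUENCES

For each of (R1) and (R2) we describe a family of states that the iteration cannot leave. We always take $\mu=3/(\eta\kappa^2)$, so the cones are $\kappa$-regular by Lemma 1. The construction is positively homogeneous. When studying a step at block $l$, we may and do measure all coordinates, and the $\beta_i$, in the unit $\rho^l$.

**3.1.** We begin with (R1). Take

$$b=1,\quad B=0,\quad\tau=\frac\theta4,\quad A=\tau^{-1/2},\quad s_0=\frac{\theta^3}{800},\quad\eta=\frac{s_0}{1+\Lambda}.$$

Then $\mu=c_1/\kappa^2$ with $c_1=2400(1+\Lambda)/\theta^3$, and we assume $\kappa^2>c_1$. Put $\bar s=2s_0$, so that $\bar s\le\tau^3/6\le\tau/96$.

We say that the index $j$ is *$s$-intact* when

$$(1-s)\beta_j\le w_j\le\beta_j,\qquad(1-sA^2)\rho^j\le Av_j\le\rho^j,\qquad u_j\ge0,\qquad|u^{\ge j}|\le s\rho^j .$$

A point of $E$ is in *state $(l,s)$*, where $s_0\le s\le\bar s$, when:

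- $v^{<l}\le0$ and $|u_{l-1}|\ge(\frac32-3s)\tau\rho^l$;
- the index $l$ is $s$-intact, and all larger indices are $s_0$-intact.

Let $\Omega$ be the set of points in state $(0,s_0)$ with $|u_{-1}|\le2\tau$. It has nonempty interior in $E$.

Let $\mathbf x$ be in state $(l,s)$ with $s+\eta\le\bar s$ and $l\le K$, and apply 2.3 with $S=\{l\}$. We prove three statements.

(i) If $t\ge0$ and $s+t\le\bar s$, then $\mathbf x-t\mathbf d$ is in state $(l,s+t)$.

(ii) We have $g(\mathbf p)=g_l(\mathbf p)>0$, $\zeta_l\ge\frac34$ and $|\mathbf d|^2\le2g(\mathbf p)^2$.

(iii) A long step from $\mathbf x$ leads to state $(l+1,s_0)$.

*Proof of (i).* Since $\zeta_l\ge0$, we have $z_l(\mathbf p)\le z_l(\mathbf x)\le1$, and so $\zeta_l\le1$. In passing from $\mathbf x$ to $\mathbf x-t\mathbf d$, the number $Av_l$ therefore decreases by at most $tA^2$, and $u_l$ increases by at most $t$. By Lemma 3(ii), $w_l$ decreases by at most $t\beta_l$.

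The table gives $|u_{l-1}(\mathbf p)|\le|u_{l-1}(\mathbf x)|$. By (3), the new value of $|u_{l-1}|$ is at least

$$(1-t)|u_{l-1}(\mathbf x)|-t\tau\ge(\tfrac32-3s-3t)\tau .$$

The other coordinates occurring in the definition of a state do not change.

*Proof of (ii).* By (i), $\mathbf p=\mathbf x-\eta\mathbf d$ is in state $(l,\bar s)$. We evaluate everything at $\mathbf p$, and put $U=|u^{<l}|^2+W^2$. We have

$$1\ge z_l\ge1-\bar s(A^2+1)\ge1-\tfrac5{24}\tau^2\ge\tfrac34,\qquad|u_{l-1}|\ge\tau\ge\tau z_l .$$

Hence $\zeta_l=z_l$ and $\Phi(|u_{l-1}|,z_l)=z_l^2$. Lemma 2(ii) now gives

$$g_l^2\ge U+z_l^2-2\bar sA^2\ge U+1-\tfrac34\tau^2 .$$

For $j<l$, Lemma 2(iii) gives $g_j^2\le U$. For $j>l$ we have $z_j\le1$ and $|u^{\ge l}|\le\bar s$, so

$$g_j^2\le U+\bar s^2+1-\frac{(\tau-\bar s)^2}{1+\tau^2}\le U+1-0.9\,\tau^2 .$$

Finally $\mu|v_+|^2\le A^{-2}=\tau$, so $g_*^2\le U+\bar s^2+\tau\le U+\frac12$. Thus $g=g_l$ at $\mathbf p$.

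Moreover $g^2\ge z_l^2+w_l^2\ge\frac9{16}+(1-2\bar s)A^2\ge A^2$. Lemma 3(i) then yields $|\mathbf d|^2\le g^2+A^2\le2g^2$.

*Proof of (iii).* By (ii) and Lemma 3(iii), the new point is $\mathbf x-t\mathbf d$ with $t\ge\theta/2=2\tau$. At that point

$$Av_l\le1-2\tau A^2\cdot\tfrac34<0,\qquad u_l\ge2\tau\cdot\tfrac34=\tfrac32\tau .$$

Neither $v^{<l}$ nor any coordinate of index larger than $l$ has changed. These facts define state $(l+1,s_0)$, however large $t$ is. □

Now start in $\Omega$ and assume (R1). Along a run of steps that are not long, $s$ grows from $s_0$ to at most $s_0+\eta\Lambda=\bar s-\eta$. By induction, an iterate preceded by exactly $l\le K$ long steps is in a state $(l,s)$. Lemma 1 and (5) give $D^2\ge\frac12(1-\bar s)^2(1-\mu)^l\Sigma$ at that iterate. On $\Omega$ we have

$$D^2\le4\tau^2+s_0^2+(1+\tau^2)\Sigma\le1.15\,\Sigma .$$

We have proved the following result.

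**Theorem 1.** Let $0<\theta\le1$, $\Lambda\ge0$, $c_1=2400(1+\Lambda)/\theta^3$ and $\kappa^2>c_1$, and let $K\ge1$ be an integer. There exist a $\kappa$-regular pair of closed convex cones in $\mathbb R^{6K+5}$, a hyperplane $E$, and a set $\Omega\subset E\setminus C^*$ with nonempty interior in $E$, with the following property. Every sequence (1) that starts in $\Omega$ and obeys (R1) satisfies

$$D(\mathbf x_k)^2\ge\tfrac14\Big(1-\frac{c_1}{\kappa^2}\Big)^{l}D(\mathbf x_0)^2$$

whenever the number $l$ of long steps among its first $k$ steps is at most $K$.

**3.2.** Under (R2), a step of intermediate length can switch off a piece without leaving a sufficient record. We therefore give each block $2N$ pieces of slightly decreasing height, which replace one another. The term with $B$ lets a block switch off what remains of its predecessor. Take

$$\varepsilon=\frac{\theta}{100N},\quad b=2N,\quad\tau=\varepsilon^5,\quad A=\varepsilon^{-13},\quad B=\varepsilon^3,\quad\eta=\varepsilon^{42},\quad\Delta=\varepsilon^{15},$$

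and assume $\kappa^2>c_2=\varepsilon^{-54}$. We shall use the relations

$$\varepsilon\le0.01,\qquad b\varepsilon\le0.02,\qquad\eta A^2=B/A=\varepsilon^{16},\qquad1-\rho^2\le b\mu\le\varepsilon^{11}c_2/\kappa^2\le\varepsilon^{11}.$$

The starting point $\mathbf x_0$ is chosen with

$$|u^{-1}|=2\tau,\qquad u^{\ge0}=0,\qquad w_i=\beta_i,\qquad Av_{lb+a}=(1-(a+1)\Delta)\rho^l\quad(0\le a<b).$$

Since $bB/(A\rho)\le\Delta/4$, every point with $v\le v(\mathbf x_0)$ and $u_{lb+a}\ge0$ satisfies

$$z_{lb+a}\le\big(1-(a+\tfrac34)\Delta\big)\rho^l . \tag{6}$$

Let $0\le a<b$ and $0.9\,\varepsilon^7\le\sigma\le2\tau$, and write $\bar\sigma=\min(\sigma,\varepsilon^7)$. A point is in *state $(l,a,\sigma)$* when:

- $v\le v(\mathbf x_0)$, and all coordinates of index at least $lb+a$ are those of $\mathbf x_0$;
- $|u^{l-1}|\ge\sigma\rho^l$, $u^l\ge0$ and $|u^l|\le(1-\varepsilon)\bar\sigma\rho^l$;
- $v^{<l-1}\le0$;
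- either $v^{l-1}\le0$, in which case block $l-1$ is called *spent*, or else $u^{l-1}\ge0$ and $|u^l|\le a\varepsilon^8\rho^l$.

Thus $\mathbf x_0$ is in state $(0,0,2\tau)$.

Let $\mathbf x$ be in state $(l,a,\sigma)$ with $l\le K$, and put $i=lb+a$. Let $S$ consist of $lb,\dots,i$, together with block $l-1$ if that block is not spent. Apply 2.3, and let $\pi=\pi_{lb}+\dots+\pi_i$. Again we prove three statements.

(i) We have $g(\mathbf p)^2=2G(\mathbf p)>0$.

(ii) If $\pi_j>0$, then $\zeta_j\ge\frac12$. If $\sigma\ge\frac32\tau$, then $\pi=1$. A long step has $t\ge33\varepsilon$.

(iii) Under (R2), each of $\mathbf x_0,\dots,\mathbf x_K$ is in some state, and $i$ increases by at most $b$ in each step.

*Proof of (i).* The table shows that $v(\mathbf p)\le v(\mathbf x)$ and $u^l(\mathbf p)\ge u^l(\mathbf x)\ge0$. By (6), $z_j(\mathbf p)\le1$ in block $l$ and in all later blocks.

We first examine $u^{l-1}$. Put $s=|u^{l-1}(\mathbf p)|$. Let $\mathbf y\ge0$ be the vector of the numbers $\pi_j\zeta_j$ for $j$ in block $l-1$, with $\mathbf y=0$ if that block is spent. Then

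$$u^{l-1}(\mathbf x)+\eta\mathbf y=u^{l-1}(\mathbf p)+\eta\sum_{j=lb}^i\pi_j\xi_j\mathbf e_j .$$

The left side has norm at least $\sigma$, because either $\mathbf y=0$ or $u^{l-1}(\mathbf x)\ge0$. By (3), the right side has norm at most $s+\eta(s+\tau)$. Hence $s\ge\sigma-\eta>0$, and $\mathbf e_j=u^{l-1}(\mathbf p)/s$.

Put $\chi=\sum_{j=lb}^i\pi_j\xi_j/s$, so that $0\le\chi\le\pi(1+\tau/s)\le2\pi\varepsilon^{-2}$. Solving for $u^{l-1}(\mathbf p)$ gives, for all $t\ge0$,

$$u^{l-1}(\mathbf x-t\mathbf d)=(1-t'\chi)\,u^{l-1}(\mathbf x)+t'\mathbf y,\qquad t'=\frac t{1+\eta\chi}\in[t/2,t]. \tag{7}$$

If block $l-1$ is not spent, (7) with $t=\eta$ gives $u^{l-1}(\mathbf p)\ge0$. By (6), we then have $z_j(\mathbf p)\le\rho^{-1}$ in that block.

From now on we evaluate at $\mathbf p$, and put $U=|u^{<l}|^2+W^2$. The coordinates of index $i$ had their initial values at $\mathbf x$. Hence $(1-\eta)\beta_i\le w_i\le\beta_i\le A$ and

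$$z_i\ge1-(a+1)\Delta-\eta(A^2+1)\ge1-(a+\tfrac54)\Delta\ge1-0.03\,\varepsilon^{14}.$$

By Lemma 2(ii) and (4),

$$g_i^2\ge U+\Phi(s,z_i)-2\varepsilon^{16}\ge U+\Phi(s,1)-\varepsilon^{14}\ge U+0.9 . \tag{8}$$

We check that no piece outside $S$ exceeds $g_i$.

*Earlier blocks.* Lemma 2(iii) gives $g_j^2\le U$.

*Indices $j>i$ in block $l$.* By (6), $z_j\le z_i-\Delta/2$. Since $\partial_z\Phi\ge1$ for $z\ge0.6$, we get $g_j^2\le U+\Phi(s,z_i)-\Delta/2\le g_i^2$.

*Later blocks.* We have $|u^{\ge l}|\le s'$, where $s'=(1-\varepsilon)\bar\sigma+\eta\le\varepsilon^7$. Also $s\ge\bar\sigma-\eta\ge s'+\varepsilon^8/2$, and $\partial_s\Phi(\cdot,1)\ge\tau$ on $[0,\varepsilon^7]$. Therefore

$$g_j^2\le U+\varepsilon^{14}+\Phi(s',1)\le U+\Phi(s,1)+\varepsilon^{14}-\tfrac12\varepsilon^{13}\le g_i^2 .$$

*The function $g_*$.* We have $v_j\le\beta_j/(\rho A^2)$ and $v^{<l-1}\le0$, so $\mu|v_+|^2\le\rho^{-4}A^{-2}$. Hence $g_*^2\le U+\varepsilon^{14}+\rho^{-4}A^{-2}\le U+\frac12$.

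*Proof of (ii).* If $\pi_j>0$, then (8) gives $U+0.9\le g_j^2\le U+(z_j)_+^2$. So $\zeta_j\ge\frac12$ by (3).

If $\sigma\ge\frac32\tau$, then $s\ge\tau$ and $\Phi(s,1)=1$. For $j\in S$ in block $l-1$ we then have

$$g_j^2\le U-s^2+\rho^{-2}\le U+1-\varepsilon^{10}+2\varepsilon^{11}<g_i^2,$$

and so $\pi=1$.

Finally $g^2\ge w_i^2\ge(1-\eta)^2\rho^2A^2\ge0.9A^2$, while $(A^2+bB^2)\zeta_j^2\le1.1A^2$ for $j\in S$. By Lemma 3, $|\mathbf d|^2\le3g^2$, and a long step has $t\ge\theta/3\ge33\varepsilon$.

*Proof of (iii).* By (i), the next iterate is $\mathbf x'=\mathbf x-t\mathbf d$ with $t\ge0$. Put $T=t\pi$. No coordinate of $v$ increases, and no coordinate of index larger than $i$ changes. The vector $u^l$ receives a nonnegative increment whose coordinates have sum between $T/2$ and $T$. Thus

$$u^l(\mathbf x')\ge0,\qquad\frac T{2\sqrt b}\le|u^l(\mathbf x')|\le|u^l(\mathbf x)|+T. \tag{9}$$

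If $T\ge\varepsilon^8$, then block $l-1$ is spent at $\mathbf x'$. Indeed, let $j\in I$ lie in that block. If $v_j(\mathbf p)\le0$, then $v_j(\mathbf x')\le0$ because $t\ge\eta$. Otherwise $v_j$ decreases by at least $BT/2\ge\varepsilon^{11}/2$, whereas $v_j(\mathbf x)\le\varepsilon^{13}/\rho$. Together with (9), this shows:

$$\text{if block }l-1\text{ is not spent at }\mathbf x',\text{ then }|u^l(\mathbf x')|\le(a+1)\varepsilon^8\le0.02\,\varepsilon^7. \tag{10}$$

*Case 1: $T\ge\varepsilon^4$.* Block $l-1$ is spent at $\mathbf x'$, and $|u^l(\mathbf x')|\ge2\tau$ by (9). So $\mathbf x'$ is in state $(l+1,0,2\tau)$.

*Case 2: $T<\varepsilon^4$.* In (7) we have $t'\chi\le2\varepsilon^2\le\varepsilon$. So $u^{l-1}$ stays nonnegative if its block was not spent, and $|u^{l-1}(\mathbf x')|\ge(1-\varepsilon)\sigma$. If the step is long, then $t(1-\pi)\ge32\varepsilon$. In that event block $l-1$ was not spent, and

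$$|u^{l-1}(\mathbf x')|\ge t'|\mathbf y|\ge\frac{t(1-\pi)}{4\sqrt b}\ge2\tau .$$

Put $\sigma'=2\tau$ if the step is long, and $\sigma'=(1-\varepsilon)\sigma$ otherwise. Put also $\sigma''=(1-\varepsilon)\min(\sigma',\varepsilon^7)$. There are two possibilities.

- *Case 2a: $|u^l(\mathbf x')|\le\sigma''$.* In view of (10), $\mathbf x'$ is in state $(l,a+1,\sigma')$.
- *Case 2b: $|u^l(\mathbf x')|>\sigma''$.* By (10), block $l-1$ is spent at $\mathbf x'$. So $\mathbf x'$ is in state $(l+1,0,\sigma'')$.

It remains to check, along the induction, that $\sigma$ and $a$ stay in their ranges. Initially, and after each long step, $\bar\sigma\ge(1-\varepsilon)\varepsilon^7$. Any other step multiplies $\bar\sigma$ by at least $(1-\varepsilon)^2$. By (R2), we therefore always have $\bar\sigma\ge(1-\varepsilon)^{2N}\varepsilon^7\ge0.98\,\varepsilon^7$.

The value $a=b$ could arise only after $2N$ consecutive steps of Case 2a. The first $N$ of them would contain a long step, which sets $\sigma=2\tau$. The last $N$ would contain another, taken with $\sigma\ge2\tau(1-\varepsilon)^{2N}\ge\frac32\tau$. By (ii), this second step has $T=t\ge33\varepsilon$ and belongs to Case 1, a contradiction. □

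After $k\le K$ steps we thus have $w_j=\beta_j$ for all $j\ge kb$. Lemma 1 and (5) give $D(\mathbf x_k)^2\ge\frac12(1-\mu)^{kb}\Sigma$. Since $D(\mathbf x_0)^2\le2\Sigma$ and $(1-\mu)^b\ge1-c_2/\kappa^2$, we obtain our second result.

**Theorem 2.** Let $0<\theta\le1$, let $N,K\ge1$ be integers, and let $c_2=(100N/\theta)^{54}$ and $\kappa^2>c_2$. There exist a $\kappa$-regular pair of closed convex cones in dimension $(12K+8)N+1$ and a point $\mathbf x_0\notin C^*$ with the following property. Every sequence (1) that starts at $\mathbf x_0$, and has $\omega_k\ge\theta\lambda(\mathbf x_k)$ at least once in any $N$ consecutive steps, satisfies

$$D(\mathbf x_k)^2\ge\tfrac14\Big(1-\frac{c_2}{\kappa^2}\Big)^kD(\mathbf x_0)^2\qquad(0\le k\le K).$$

**Remark concerning bounds that do not involve $\kappa$.** Let $c$ be $c_1$ or $c_2$, and choose $\kappa^2=2cK$. Since $(1-\frac1{2K})^K\ge\frac12$ and $r\ge D/\kappa$, the corresponding theorem gives

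$$\min_{k\le K}r(\mathbf x_k)^2\ge\frac{D(\mathbf x_0)^2}{16\,cK}. \tag{11}$$

The first inequality in (2) needs no regularity. It shows that Pierra's method makes this minimum at most $D(\mathbf x_0)^2/(K+1)$ on every problem. So the order $1/K$ is exact under both conditions.

## 4. EXAMPLES AND CONCLUDING REMARKS

Our first example is the algorithm of [4]. All its steps have $\omega_k\ge\lambda(\mathbf x_k)$, so Theorem 1 applies with $c_1=2400$. This covers all values of its parameters $\alpha,N,J$, the variable interruption times proposed in [4, Section 3], and any replacement of its formula (15) by other nonnegative numbers $\gamma_{k+1}$. In the other direction, formulas (7) and (16) of [4] show that each period multiplies $D^2$ by at most $1-(1-\alpha)\kappa^{-2}$. For fixed parameters, the worst-case number of iterations over all dimensions is therefore of exact order $\kappa^2\log(1/\delta)$, for large $\kappa$ and small $\delta$. This is also the order of the monotone method.

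Random multipliers of $\lambda(\mathbf x_k)$, which may exceed 2 as in [3], are covered along every sample path. For this the multipliers must be bounded away from zero, and all sets must be used with equal weights.

Our second example is gradient descent. The restriction $f$ of $r^2/2$ to $E$ is convex, has a 1-Lipschitz gradient and minimum zero, and satisfies $f\ge D^2/(2\kappa^2)$. On $E$, iteration (1) reads $\mathbf x_{k+1}=\mathbf x_k-\omega_k\nabla f(\mathbf x_k)$. A step may be called long when it is at least $2\theta$ times Polyak's step $f/|\nabla f|^2$. By (11), all step sequences obeying the relevant condition have

$$\min_{k\le K}f(\mathbf x_k)\ge\frac{D(\mathbf x_0)^2}{32\,cK},$$

and under (R1) this holds on an open set of starting points.

Our third example alternates $M$ steps with $\omega_k\le1$ and one long step, as in the method of Davis, Drusvyatskiy and Jiang [5]. Here (R1) holds with $\Lambda=M$, and at most $k/(M+1)$ of the first $k$ steps are long. If $\kappa^2\ge2c_1$, Theorem 1 gives, within its horizon,

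$$D(\mathbf x_k)^2\ge\tfrac14\exp\Big(-\frac{4800\,k}{\theta^3\kappa^2}\Big)D(\mathbf x_0)^2 .$$

The exponent does not depend on $M$. By (2), $M$ unit steps and one Pierra step multiply $D^2$ by at most $(1-\kappa^{-2})^{M+1}$. Hence the linear dependence of $c_1$ on $1+\Lambda$ is optimal.

We have not tried to reduce the exponent 54 in Theorem 2, but some power of $N$ is unavoidable. Let $p=\log_2(1+\sqrt2)>1.27$. By [1], when $N\ge2$ is a power of two there are $N-1$ positive step sizes with the following property: for every convex $f$ with 1-Lipschitz gradient and minimizer $\mathbf x^*$, they give $f-\min f\le C N^{-p}|\mathbf x_0-\mathbf x^*|^2$, where $C$ is absolute. Apply them to $r^2/2$ with $\kappa^2=N^p/(4C)$, append one Pierra step, and repeat. This sequence obeys (R2) and halves $D^2$ every $N$ steps. Any constant that can replace $c_2$ is therefore at least of order $N^{p-1}$.

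The restriction to two sets is inessential. For $n>2$, take $\lfloor n/2\rfloor$ copies of each cone, and add $H$ itself if $n$ is odd. This multiplies both $r^2$ and $\bar P\mathbf x-\mathbf x$ by the same factor in $[\frac23,1]$, and leaves Pierra's step unchanged. Both theorems persist with $c_1$ and $c_2$ multiplied by $\frac32$.

Finally, we state what has not been shown. The dimension of our examples grows with the horizon, so they do not conflict with the planar experiments in [4]. The proofs use equal weights and starting points in the hyperplane of symmetry, and we make no claim about starting points outside it. The intersection of the cones has empty interior, and $f$ has quadratic growth but is not strongly convex. Within this setting, a relaxation rule that improves the worst-case order of Pierra's method must, for every fixed $\theta>0$, allow arbitrarily long runs of steps with $\omega_k<\theta\lambda(\mathbf x_k)$.

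## REFERENCES

[1] J. M. Altschuler and P. A. Parrilo: Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

[2] C. Bargetz, V. I. Kolobov, S. Reich, and R. Zalas: Linear convergence rates for extrapolated fixed point algorithms. arXiv:1805.03932.

[3] P. L. Combettes and J. I. Madariaga: A geometric framework for stochastic iterations. arXiv:2504.02761.

[4] G. Crombez: Non-monotoneous parallel iteration for solving convex feasibility problems. Kybernetika *39* (2003), 547–560.

[5] D. Davis, D. Drusvyatskiy, and L. Jiang: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

[6] C. Guzmán and A. Nemirovski: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity *31* (2015), 1–14.

[7] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231.

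[8] Y. Jeong and Y. Hong: Silver rate is sharp for gradient descent. arXiv:2611.30100.

[9] M. Jung, H. Cho, and C. Yun: Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.

[10] K. Liu and Y. Ye: Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.

[11] J. Ma and Y. Chen: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[12] A. S. Nemirovsky and D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, New York 1983.

[13] G. Pierra: Decomposition through formalization in a product space. Math. Programming *28* (1984), 96–115.

[14] B. T. Polyak: Minimization of unsmooth functionals. U.S.S.R. Comput. Math. and Math. Phys. *9* (1969), 14–29.

[15] Adaptive gradient descent breaks the silver rate. Preprint, arXiv:2612.38130.
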